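# Instance-optimal mass estimation in the conditional sampling model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adar, Fischer and Levi estimate the mass $\mu(x)$ of an element within a factor of $1\pm\varepsilon$ using $O(\log\log N)+\tilde O(1/(\varepsilon^2c)+1/\varepsilon^5)$ conditional samples, provided that $x$ lies outside the lightest $c$-fraction of $\mu$. We ask what it costs to weigh a given element of a given distribution, however rare it is.

We answer this with a quantity $Q=Q_\varepsilon(\mu,x)$, the price of the cheapest "ladder" of intermediate masses between $\mu(x)$ and $1$. A single algorithm, knowing nothing about $\mu$, uses $\tilde O(Q+(\log\log N)^2)$ samples. Conversely, for every histogram, $\Omega(Q/\log^2Q)$ samples are needed even by an algorithm that is told the histogram and $\mu(x)$ up to a factor of two.

The value of $Q$ can be exponentially smaller than the inverse tail mass. Moreover, for every distribution without large atoms, the term $1/(\varepsilon^2c)$ improves quadratically to $1/(\varepsilon\sqrt c)$, which is tight up to logarithmic factors.

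## 1 Introduction

In the conditional sampling model [CFGM16, CRS15], an algorithm studies an unknown distribution $\mu$ over $\{1,\dots,N\}$ by choosing sets and receiving samples conditioned on them. Many testers in this model rest on a subroutine that approximates $\mu(x)$ for a given $x$. The first such subroutines used $\mathrm{polylog}\,N$ samples. Adar, Fischer and Levi [AFL25] brought the dependence on $N$ down to an optimal $\log\log N$.

All of these subroutines give up on some elements. In [AFL25], the guarantee holds when
$$\mathrm{CDF}_\mu(x)=\Pr_{y\sim\mu}[\mu(y)\le\mu(x)]$$
is at least $c$, and the cost is linear in $1/c$. A two-element distribution shows that this cannot be avoided in general.

Yet some very rare elements are easy to weigh. If $\mu(i)\propto2^{-i}$, the $i$th element can be reached through $i$ comparisons between neighbors, although its CDF is about $2^{-i}$. Such stepping stones do not always help, because they may be hidden among many heavier elements. On the other hand, when none exist, it may be possible to assemble them from lighter elements. So which elements can be weighed, and at what price?

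### 1.1 Summary of our results

**The complexity measure.** For a scale $s>0$, let
$$T(s)=\sum_{y:\,\mu(y)\le s}\mu(y),\qquad \Psi(s)=\sum_y\min\{s,\mu(y)\}.$$
A *ladder* for $x$ is a sequence of *rungs* $\mu(x)=s_0\le s_1\le\dots\le s_k=1$, with $k\ge1$, such that $T(s_i)\ge s_i$ for all $i$. Its *digging cost* and *length* are
$$\mathrm{dig}=\sum_y\max_{1\le i\le k}\frac{\min\{s_i,\mu(y)\}}{T(s_i)},\qquad \mathrm{len}=\sum_{i=1}^k\sqrt{\frac{\Psi(s_i)}{\Psi(s_{i-1})}}.$$
We define
$$Q=Q_\varepsilon(\mu,x)=\inf_{\text{ladders}}\left(\mathrm{dig}+\frac{\mathrm{len}^2}{\varepsilon^2}\right).$$

**Theorem 1.1** (Informal statement of Theorem 4.1). *One algorithm estimates every $\mu(x)>0$ within a factor of $1\pm\varepsilon$ using $O(K\log^2K)$ conditional samples, where $K\le 2Q+(\varepsilon\log\log N)^2$.*

**Theorem 1.2** (Informal statement of Theorem 8.1). *Fix $\mu$, an element $x$ with $0<\mu(x)\le1/2$, and a small enough $\varepsilon$. An algorithm that succeeds on all relabelings of all distributions within a pointwise factor of two of $\mu$ needs $\Omega(Q/\log^2Q)$ conditional samples.*

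The lower bound assumes that at least half of the labels have zero mass. Doubling the domain achieves this for any histogram and does not change $Q$.

Whenever $Q\ge(\varepsilon\log\log N)^2$, the two bounds are within a factor of $O(\log^4Q)$. Some additive dependence on $N$ is necessary, since the $\Omega(\log\log N)$ bound of [AFL25] uses instances with $Q=O(1)$. We do not claim that our additive term or our logarithmic factors are optimal.

**Table of consequences.** The one-step ladder gives $Q\le1+1/(\varepsilon^2\mathrm{CDF}_\mu(x))$. Longer ladders can do much better.

| Instance | Order of $1/(\varepsilon^2\mathrm{CDF}_\mu(x))$ | $Q$ |
|---|---|---|
| $\mu(j)\propto2^{-j}$, $x=i$ | $2^i/\varepsilon^2$ | $\Theta(i^2/\varepsilon^2)$ |
| $\mu(j)\propto j^{-a}$, $a>1$, $x=i$ | $i^{a-1}/\varepsilon^2$ | $\Theta(\log^2i/\varepsilon^2)$ |
| Worst case with $\mathrm{CDF}_\mu(x)\ge c$ and $\max_y\mu(y)\le\varepsilon\sqrt c$ | $1/(\varepsilon^2c)$ | $\Theta\left(\frac1{\varepsilon\sqrt c}+\frac{\log^2(1/c)}{\varepsilon^2}\right)$ |

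### 1.2 Related work

Random filter sets, and binary search for their density, are central to [AFL25]. They appear earlier in [FJO+15], which also prunes heavy elements from a random set.

The closest instance-dependent bound that we know is that of [BCP+25]. It uses interval conditions, and its cost is governed by $\log^2(1/\mu(x))$ times a smoothness parameter that depends on the order of the labels. Our measure is label-invariant and comes with a lower bound for each histogram.

Chains of ratio estimates are used in [CGK+26] to learn all conditional distributions of $\mu$, at a cost of order $N\log N$. Electrical resistance governs the error of estimation from pairwise comparisons on a fixed graph [HOS19]. In our setting the sets to be compared must first be discovered and paid for. Instance-optimal results in the standard sampling model include [VV17, Ada26].

We borrow several ideas from approximate counting and statistics. These are telescoping products [JVV86], acceptance ratios [Ben76], shrinking nested sets by sampling [HS10], and the classical unbiased estimator of $\ln p$ under inverse sampling. Our Bayesian argument is in the spirit of the van Trees inequality.

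## 2 Overview

### 2.1 Technical overview

**Digging.** Suppose that $n$ equal elements carry mass $1-c$, and the rest is fine dust. Estimating $c$ by plain sampling costs $1/(\varepsilon^2c)$. Instead, keep each label with probability $m/n$, and remove the roughly $m$ surviving heavy elements by sampling them. The remaining dust weighs about $mc$ times as much as one heavy element, so comparing the two costs $1/(\varepsilon^2mc)$. The total $m+1/(\varepsilon^2mc)$ is of order $1/(\varepsilon\sqrt c)$ for the best $m$.

In general, we assemble a set of mass about $s$ by filtering at density about $s/T(s)$ and digging out the heavier elements. One excavation can serve many rungs, which explains the maximum in the definition of $\mathrm{dig}$.

**Climbing.** Comparing sets of masses $s<s'$ directly costs about $s'/s$ samples per unit of precision. An exact identity for filter sets reduces this to $\Psi(s')/\Psi(s)$. Spreading the precision optimally along the ladder gives $\mathrm{len}^2/\varepsilon^2$. The algorithm does not know the best ladder, so in each range of scales it doubles its digging budget until further digging is not worth its price.

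**The lower bound.** We cut the sorted list of masses in several places and randomly stretch each cut. A query learns about a cut only if it has substantial mass on both sides. We show that forming such a query requires digging, and that the digging costs of separate ranges of scales add up.

An algorithm may still get lucky at some cuts, so a single alternative distribution does not suffice. We choose the direction of perturbation after the run, among the cuts that stayed intact, and show that the posterior is still spread out in that direction.

### 2.2 Organization of the paper

Section 3 fixes notation. Section 4 presents and analyzes the algorithm using three lemmas, which are proved in Sections 5 and 6. Section 7 derives the table, and Section 8 proves the lower bound.

## 3 Preliminaries

### 3.1 Distribution access and tasks

Let $\Omega=\{1,\dots,N\}$ with $N\ge4$, and assume $\mu(x)>0$ and $\varepsilon\le1/2$. We write $\log$ for the binary logarithm. Given $S\subseteq\Omega$, the oracle returns an independent sample from the conditional distribution $\mu|_S$. If $\mu(S)=0$, it returns either an error or a uniform element of $S$. Our results hold under both conventions.

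**Definition 3.1** (Estimation). An algorithm *$\varepsilon$-estimates $(\mu,x)$ with $q$ samples* if, with probability at least $2/3$, it halts within $q$ samples and outputs a value in $(1\pm\varepsilon)\mu(x)$.

**Definition 3.2** (Neighborhood). $\mathcal N(\mu,x)$ is the set of pairs $(\mu',\pi(x))$, where $\pi$ is a permutation of $\Omega$ and $\mu'$ is a distribution with $\mu(y)/2\le\mu'(\pi(y))\le2\mu(y)$ for all $y$.

### 3.2 Paper-specific notations

The *soft rank* of a scale $s$ is
$$\phi(s)=\Psi(s)/s=\sum_y\min\{1,\mu(y)/s\}.$$
The function $\Psi$ is non-decreasing, $\phi$ is non-increasing, $T\le\Psi$, and $\Psi(1)=\phi(1)=1$. The *depth* of $x$ is $J=1+\log(1/\Psi(\mu(x)))$.

A scale $s$ is *$m$-cheap* if $T(s)\ge\max\{s,\Psi(s)/m\}$. An $m$-cheap rung adds at most $m$ to the digging cost.

**Observation 3.3.**

(a) Every ladder has $\mathrm{len}\ge J/2$ and $\mathrm{dig}\le\phi(\mu(x))$. In particular, $J\le2\varepsilon\sqrt Q$.

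(b) Every $(\mu',x')\in\mathcal N(\mu,x)$ has $Q_\varepsilon(\mu',x')\le4Q_\varepsilon(\mu,x)$.

*Proof.* Part (a) follows from $2\sqrt r\ge1+\log r$ for $r\ge1$, and from $T(s_i)\ge s_i$.

For (b), use primes for the functions of $\mu'$. Given a ladder for $\mu$, set $s_0'=\mu'(x')$ and $s_i'=\min\{2s_i,T'(2s_i)\}$ for $i\ge1$. Every element counted in $T'(2s_i)$ has mass at most $s_i'$, so
$$T'(s_i')=T'(2s_i)\ge\max\{s_i',T(s_i)/2\}.$$
Hence the $s'_i$ form a ladder with $s_i'/s_i\in[1/2,2]$ and $\Psi'(s_i')/\Psi(s_i)\in[1/2,2]$. The digging cost grows by a factor of at most $4$, and the length by at most $2$. ∎

The *filter set* $A_\alpha$ contains each label independently with probability $\alpha$. It is drawn afresh at each use.

### 3.3 Technical lemmas

The algorithm uses a large integer parameter $L$. We write *w.h.p.* for "with probability $1-e^{-\Omega(L)}$".

**Races.** Let $A$ and $B$ be possibly overlapping sets with $\mu(B)>0$. The procedure $\mathsf{Race}(B,A)$ draws $y\sim\mu|_{A\cup B}$ and picks one of the two sets uniformly, repeating until $y$ belongs to the picked set. If that set is $B$ then *$B$ wins*, and otherwise *$y$ wins*.

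Thus $B$ wins with probability $\mu(B)/(\mu(B)+\mu(A))$, and $y\in A$ wins with probability $\mu(y)/(\mu(B)+\mu(A))$. A *step* is one race or one sample. It costs at most two samples in expectation.

**Definition 3.4** (Link). A *link* from $B$ to $B'$ consists of a known number $\kappa$ and two coins, each tossed using $O(1)$ steps, whose heads probabilities satisfy $\mu(B')/\mu(B)=\kappa p/p'$. Its *resistance* is $\rho=1/p+1/p'$. A *chain* is a sequence of links, each starting where the previous one ends.

The two outcomes of $\mathsf{Race}(B,B')$ give the *direct link*. Its resistance is at most $4\max\{r,1/r\}$, where $r=\mu(B')/\mu(B)$.

To *measure* a link, toss each coin until it shows $L$ heads, and let $\hat\rho$ be the total number of tosses divided by $L$. By the Chernoff bound, w.h.p. the measurement is *accurate*, meaning that $\rho/2\le\hat\rho\le2\rho$. When we test $\hat\rho$ against a threshold, we abort as soon as it is exceeded.

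**Lemma 3.5** (Folklore). *Let $G$ be the number of tails before the first head of a $p$-coin, and let $H=\sum_{i=1}^G1/i$. Then $\mathrm E[H]=\ln(1/p)$ and $\mathrm{Var}[H]\le2$.*

*Proof.* With $u=1-p$ we have $\Pr[G\ge i]=u^i$, which gives the mean. For $i\le j$, the indicators of $G\ge i$ and $G\ge j$ have covariance $u^j(1-u^i)\le u^jip$. So $\mathrm{Var}[H]\le2\sum_j\sum_{i\le j}u^jp/j\le2$. ∎

## 4 Our algorithm

**Theorem 4.1.** *Algorithm 2 $\varepsilon$-estimates every $(\mu,x)$ with $O(K\log^2K)$ samples, where $K=Q+J\log\log N$.*

Observation 3.3(a) gives $K\le2Q+(\varepsilon\log\log N)^2$. By part (b), the same asymptotic bound holds throughout $\mathcal N(\mu,x)$.

Let $W(s,\alpha)=\mathrm E[s/(s+\mu(A_\alpha))]$ be the probability that a set of mass $s$ wins against a filter set. A pair $(B,\alpha)$ is *balanced* if $x\in B$ and $W(\mu(B),\alpha)\in[1/64,63/64]$. For example, $(\Omega,1)$ is balanced. Let $\Gamma=2^{14}$.

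The first lemma links balanced pairs whose densities are far apart.

**Lemma 4.2** (Exchange). *A balanced pair satisfies $1/64\le\alpha\phi(\mu(B))\le128$. Suppose that $(B,\alpha)$ and $(B',\alpha')$ are balanced, with masses $b,b'$ and $\alpha'\ge\Gamma\alpha$. Then $\phi(b)\ge2\phi(b')$, and there is an explicit* exchange link *from $B$ to $B'$ of resistance $\Theta(\Psi(b')/\Psi(b))$. It is a valid link for any sets containing $x$ and any positive densities.*

The second lemma supplies balanced pairs.

**Lemma 4.3** (Balance). *In $O(L\log\log N)$ steps we can find, w.h.p., a density $\alpha_0\ge1/(8N)$ such that $(\{x\},\alpha_0)$ is balanced and the following holds. For any given $\alpha\in[\alpha_0,1]$, we can find a balanced pair $(B,\alpha)$ w.h.p. in $O(L^2)$ steps.*

The third lemma connects pairs whose densities are close.

**Lemma 4.4** (Dig). *Let $(B,\alpha)$ and $(B',\alpha')$ be balanced, with masses $b\le b'$ and $\alpha'\le\Gamma^2\alpha$. Let $m\ge1$, and fix scales $b=u_0\le\dots\le u_k=b'$ such that $u_1,\dots,u_{k-1}$ are $m$-cheap. The procedure $\mathsf{Dig}(B,\alpha,B',m)$ is not given these scales. Except with probability $(m+k)e^{-\Omega(L)}$, it takes $O(mL^2)$ steps and outputs a chain of direct links from $B$ to $B'$ with*
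$$\sum\sqrt\rho=O\Big(\sum_{i=1}^k\sqrt{u_i/u_{i-1}}\Big).$$

Below, $C_1$, $C_2$ and $C_0$ are large integer constants, chosen in this order.

**Algorithm 1: $\mathsf{Build}(q)$**

1. Set $L=C_0\log q$ and $\lambda=\sqrt q/\varepsilon$. Find $\alpha_0$.
2. Let $h=\max\{1,\lfloor\log_\Gamma(1/\alpha_0)\rfloor\}$. Define *stations* $(B_\ell,\alpha_\ell)$ for $0\le\ell\le h$. Station $0$ is $(\{x\},\alpha_0)$ and station $h$ is $(\Omega,1)$. For the others, $\alpha_\ell=\Gamma^\ell\alpha_0$, and $B_\ell$ is generated by Lemma 4.3 when first needed.
3. Set $\ell=0$. While $\ell<h$, perform a *phase*:
   - **Search.** Declare $\ell$ *near* and $h$ *far*. An index between them is near if its exchange link from station $\ell$ measures $\hat\rho\le C_1$, and far otherwise. By bisection, find a near $\ell'$ such that $\ell'+1$ is far. If $\ell'>\ell$, append the exchange link from $\ell$ to $\ell'$ to the output.
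   - **Bridge.** For $m=\lambda,2\lambda,4\lambda,\dots$, run $\mathsf{Dig}(B_{\ell'},\alpha_{\ell'},B_{\ell'+1},m)$ and measure its links, aborting once $\sum\sqrt{\hat\rho}>m/\lambda$. Append the first chain that is not aborted.
   - Set $\ell=\ell'+1$.
4. Return the resulting chain from $\{x\}$ to $\Omega$, with its measured length $\Lambda=\sum_i\sqrt{\hat\rho_i}$.

**Algorithm 2: $\mathsf{Estimate}(x,\varepsilon)$**

1. For $q=2,4,8,\dots$, run $\mathsf{Build}(q)$ for at most $C_2qL^2$ steps. Keep the first returned chain with $\Lambda\le C_2\varepsilon\sqrt q$.
2. For both coins of each link $i$, average $n_i=\lceil400\Lambda/(\varepsilon^2\sqrt{\hat\rho_i})\rceil$ independent copies of the estimator of Lemma 3.5.
3. Substitute these averages into
$$\ln\frac1{\mu(x)}=\sum_i\Big(\ln\kappa_i+\ln\frac1{p_i'}-\ln\frac1{p_i}\Big)$$
and return the resulting estimate of $\mu(x)$.

*Proof of Theorem 4.1.* Consider the first round with $q\ge K$, and assume for now that all its subroutine calls and measurements succeed. We show that it returns an acceptable chain. Fix a ladder with $\mathrm{dig}\le2q$ and $\mathrm{len}\le\varepsilon\sqrt{2q}$.

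*The phases.* Let $e_0=\mu(x)$, and let $e_j$ be the mass of the station at which phase $j$ ends. By Lemma 4.2, if there is more than one phase then $\phi(e_j)\le\phi(e_{j-1})/2$ for all $j$. Every phase but the last ends at a station that was tested and found far. For $C_1$ large enough, this gives $\Psi(e_j)\ge2\Psi(e_{j-1})$. So there are at most $J$ phases, and the searches take $O(JL^2\log\log N)=O(qL^2)$ steps.

*One bridge.* Suppose that bridge $j$ joins the masses $b\le b'$. Let $u_0,\dots,u_k$ consist of $b$, the rungs strictly between $b$ and $b'$, and $b'$. Let $d_j$ be the maximum of $\Psi(s)/T(s)$ over those rungs, or $0$ if there are none. Let $l_j=\sum_i\sqrt{\Psi(u_i)/\Psi(u_{i-1})}$.

By Lemma 4.2, $\phi$ varies by a constant factor on $[b,b']$, so $\sum_i\sqrt{u_i/u_{i-1}}=O(l_j)$. By Lemma 4.4, the bridge therefore stops at a budget $m_j=O(d_j+\lambda l_j)$.

*Summing the lengths.* For $r,r'\ge1$ we have $\sqrt r+\sqrt{r'}\le\sqrt{rr'}+1$. Inserting the at most $2J$ bridge endpoints into the ladder thus shows that
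$$\sum_jl_j\le\mathrm{len}+2J=O(\varepsilon\sqrt q).$$

*Summing the digging costs.* Put $e_j=0$ for $j<0$, and $e_j=1$ after the last phase. Let $s\in(e_{j-1},e_j)$ be a rung attaining $d_j$.

- Elements of mass at most $e_{j-3}$ contribute at most $\Psi(e_{j-3})\le\Psi(s)/4$ to $\Psi(s)$.
- Elements of mass above $e_{j+2}$, if there are any, contribute at most $s\phi(e_{j+2})\le\Psi(s)/4$.

Hence
$$d_j\le2\sum_{y:\,e_{j-3}<\mu(y)\le e_{j+2}}\frac{\min\{s,\mu(y)\}}{T(s)}.$$
Each $y$ appears for at most five values of $j$, so $\sum_jd_j\le10\,\mathrm{dig}$.

Altogether, $\sum_jm_j=O(q)$. An attempt with budget $m=O(q)$ takes $O(mL^2+L(m/\lambda)^2)=O(mL^2)$ steps, so the bridges take $O(qL^2)$ steps. Also, $\Lambda\le J\sqrt{C_1}+\sum_jm_j/\lambda=O(\varepsilon\sqrt q)$. For $C_2$ large enough, the chain is accepted.

*Failure probability.* Until its first failure, this round makes $\mathrm{poly}(qL)$ calls, each failing with probability at most $O(q)e^{-\Omega(L)}$. For $C_0$ large enough, it succeeds with probability at least $0.99$. In any round, the step limit similarly ensures that all measurements are accurate except with probability $1/(100q)$.

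So with probability at least $0.98$, Step 1 ends within $O(K\log^2K)$ steps with an accurately measured chain for which $\Lambda=O(\varepsilon\sqrt K)$. Its links are valid whichever round produced them.

*The final estimate.* The estimate of $\ln(1/\mu(x))$ is unbiased and has variance at most $\sum_i4/n_i\le\varepsilon^2/100$. Its error is at most $\varepsilon/2$ with probability at least $0.96$. The expected number of tosses is $\sum_in_i\rho_i=O(\Lambda^2/\varepsilon^2)=O(K)$. Markov's inequality, applied to this count and to the conversion from steps to samples, completes the proof. ∎

## 5 Exchange links and balanced pairs

*Proof of Lemma 4.2.* Let $g(y)=\mathrm E[b/(b+\mu(A_\alpha\cup\{y\}))]$ be the probability that $B$ wins $\mathsf{Race}(B,A_\alpha\cup\{y\})$. Conditioned on containing $y$, the set $A_\alpha$ is distributed as $A_\alpha\cup\{y\}$. Hence
$$\Pr[y\text{ wins }\mathsf{Race}(B,A_\alpha)]=\frac\alpha b\,\mu(y)g(y).\tag{1}$$
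Write $W=W(b,\alpha)$. The inequalities $\frac b{b+u}\cdot\frac b{b+v}\le\frac b{b+u+v}$ and $g(y)\le\frac b{b+\mu(y)}$ give
$$g(y)\ge\frac{Wb}{b+\mu(y)},\qquad\frac W2\min\{b,\mu(y)\}\le\mu(y)g(y)\le\min\{b,\mu(y)\}.\tag{2}$$
Summing (1) over $y$ yields $\frac W2\alpha\phi(b)\le1-W\le\alpha\phi(b)$, which proves the first claim. For $\alpha'\ge\Gamma\alpha$ it follows that $\phi(b)\ge2\phi(b')$.

The first coin of the exchange link runs $\mathsf{Race}(B,A_\alpha)$. If some $y$ wins, it then runs $\mathsf{Race}(B',A_{\alpha'}\cup\{y\})$ and shows heads if $B'$ wins. In all other cases it shows tails. The second coin swaps the roles of the two pairs. Define $g'$ and $W'$ from $(B',\alpha')$. By (1),
$$p=\frac\alpha bZ,\qquad p'=\frac{\alpha'}{b'}Z,\qquad\text{where }Z=\sum_y\mu(y)g(y)g'(y).$$
So $b'/b=(\alpha'/\alpha)\,p/p'$, whether or not the pairs are balanced.

By (2), $Z\le\Psi(b)$. Every $y$ with $\mu(y)\le b'$ has $g'(y)\ge W'/2$, and at most $\phi(b')$ elements are heavier than $b'$. Therefore
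$$Z\ge\frac{WW'}4\big(\Psi(b)-b\phi(b')\big)\ge\frac{WW'}8\Psi(b).$$
For balanced pairs, this gives $p=\Theta(1)$ and $p'=\Theta(\Psi(b)/\Psi(b'))$. ∎

*Proof of Lemma 4.3.* The function $F(\alpha)=1-W(\mu(x),\alpha)$ is non-decreasing, with $F(1)\ge1/2$ and $F(\alpha)\le\alpha N$. Also $F(2\alpha)\le2F(\alpha)$, because $A_{2\alpha}$ is a union of two dependent copies of $A_\alpha$ and $u\mapsto u/(\mu(x)+u)$ is subadditive.

Consider the densities $2^{-j}$ for $0\le j\le\lceil\log4N\rceil$. Declare the largest *high* and the smallest *low*. For any other, estimate $F$ within $1/8$ using $L$ races, and call it high if the estimate exceeds $3/8$ and low otherwise. Bisection finds a low $\alpha_0$ such that $2\alpha_0$ is high. Correct estimates at these two densities imply $F(\alpha_0)\in[1/8,1/2]$. Our algorithm relies on this only when $q\ge\log\log N$. In that case $L=C_0\log q$ absorbs the union bound over the search, and the lemma is to be read for such $L$.

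Now let $\alpha\ge\alpha_0$. Draw a copy $A'$ of $A_\alpha$, and let $B=A'\cup\{x\}$ and $u=\mu(A')$. With probability at least $1/2$, both $\Pr[\mu(A_\alpha)\le u]$ and $\Pr[\mu(A_\alpha)\ge u]$ are at least $1/4$. In this case $W(\mu(B),\alpha)\ge1/8$. Moreover, $v=\max\{u,\mu(x)\}$ satisfies $1-W(v,\alpha)\ge1/8$. Since $\mu(B)\le2v$, we get $1-W(\mu(B),\alpha)\ge1/16$.

Try $L$ candidates, estimate $W$ for each within $1/64$ using $L$ races, and return one whose estimate lies in $[1/32,31/32]$. ∎

## 6 Digging

**Algorithm 3: $\mathsf{Dig}(B,\alpha,B',m)$**

1. **Filter.** Draw $A=A_\beta$ for $\beta=\min\{1,mL\alpha\}$.
2. **Peel.** Starting with $R=A\setminus B$, repeatedly sample from $B\cup R$. Remove an element from $R$ at its $L$th appearance. Stop when $4L$ samples have landed in $B$.
3. **Order.** List $A\setminus B$ with the unremoved elements first, followed by the removed ones in reverse order of removal. A *prefix* is the union of $B$ with an initial segment of this list.
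4. **Thin.** Starting from $P=A\cup B$, form a decreasing sequence of prefixes until reaching $B$. Given $P$, draw $L$ samples from it, and let $P^+$ be the shortest prefix containing at least half of them. The next prefix is $B$ if $P^+=B$, and otherwise it is $P^+$ without its last element.
5. **Trim.** Race each prefix of the sequence against $B'$ a total of $L$ times. Discard prefixes from the beginning until reaching either $B$ or one that wins at most half of its races. Put $B'$ in front of the remaining sequence, and join consecutive sets by direct links.

*Proof of Lemma 4.4.* By Lemma 4.2, $\alpha\phi(s)=\Theta(1)$ on $[b,b']$.

*Filtering.* W.h.p., $X=\sum_{y\in A}\min\{1,\mu(y)/b\}$ is $O(mL)$. For each $0<i<k$, we also have w.h.p.
$$\mu(\{y\in A:\mu(y)\le u_i\})\ge u_i.\tag{3}$$
If $\beta=1$, this is just $T(u_i)\ge u_i$. Otherwise the left side is a sum of independent terms in $[0,u_i]$, with mean $\beta T(u_i)\ge L\alpha\Psi(u_i)=\Omega(Lu_i)$, and the Chernoff bound applies.

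*Peeling.* Generate the samples by independent Poisson clocks, of rate $b$ for $B$ and rate $\mu(y)$ for $y\in A\setminus B$. W.h.p., peeling ends at a time in $[2L/b,8L/b]$. Let $\tau_y$ be the time of the $L$th ring of $y$.

If $\mu(y)\ge b$, then w.h.p. $L/(2\mu(y))\le\tau_y\le2L/\mu(y)$. If $\mu(y)=zb$ with $z<1$, then
$$\Pr[\tau_y<L/(2b)]\le(ze^{1-z/2}/2)^L\le z(\sqrt e/2)^L.$$
The total probability of these exceptions is at most $Xe^{-\Omega(L)}$. Barring them, every element of mass at least $b$ is removed, and
$$y\text{ precedes }y'\text{ in the list}\ \Longrightarrow\ \mu(y)\le4\max\{b,\mu(y')\}.\tag{4}$$
Indeed, if $\mu(y)\ge b$ then $L/(2\max\{b,\mu(y')\})\le\tau_{y'}\le\tau_y\le2L/\mu(y)$.

Elements of mass at least $b$ account for at most $XL$ samples. The others have total rate at most $Xb$, so w.h.p. they account for $O(mL^2)$ samples. Peeling thus takes $O(mL^2)$ steps and removes $O(mL)$ elements.

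*Thinning and trimming.* In each thinning step, w.h.p., $\mu(P^+)\ge\mu(P)/4$, and the next prefix has mass at most $\frac34\mu(P)$ unless $P^+=B$. After $O(mL)$ thinning steps no removed element remains, and the mass is at most $(X+1)b$. So the sequence has $O(mL)$ prefixes, and both stages take $O(mL^2)$ steps. W.h.p., each discarded prefix has mass at least $b'/2$, and the first kept one has mass at most $2b'$.

*The length.* Consider consecutive sets of the output, of masses $v$ (earlier) and $v'$ (later). Then $v,v'\le2b'$ and $v'\le2v$. We claim that
$$v'<u_i\ \Longrightarrow\ v\le40u_i\qquad(1\le i\le k).$$
This is clear for $i=k$, so let $i<k$.

First consider a thinning step from $P$ to a prefix of mass below $u_i$. By (3), some element of $A$ of mass at most $u_i$ lies outside this prefix. By (4), the element immediately following the prefix has mass at most $4u_i$. Hence $\mu(P)\le4\mu(P^+)\le20u_i$.

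For the link at $B'$, (3) and $v'<u_i$ show that some prefix was discarded. The last discarded prefix has mass between $b'/2$ and $20u_i$. This proves the claim.

A link with $v'\in[u_{i-1},u_i)$ therefore has resistance at most $160u_i/v'$. Except for the last one, the values $v'$ decrease geometrically. So these links contribute $O(\sqrt{u_i/u_{i-1}})$ to $\sum\sqrt\rho$. There are $O(1)$ links with $v'\ge b'$, each of constant resistance. ∎

## 7 Applications

**Corollary 7.1** (Distributions without large atoms). *Let $c\le1/2$. If $\mathrm{CDF}_\mu(x)\ge c$ and $\max_y\mu(y)\le\pi\le1$, then*
$$Q=O\left(\frac1{\varepsilon\sqrt c}+\frac{\log^2(1/c)+\pi/c}{\varepsilon^2}\right).$$
*For all $c,\pi,\varepsilon$, some such instance attains this order.*

*Proof.* Let $\psi=\min\{1,\sqrt c/\varepsilon,c/\pi\}$, and note that $\Psi(c)\ge\min\{1,c/\pi\}\ge\psi$. If $\Psi(\mu(x))\ge\psi$, use the one-step ladder.

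Otherwise, climb inside $[\mu(x),c]$, doubling $\Psi$ at each rung but stopping at $\Psi=\psi$, and then jump to $1$. The intermediate rungs satisfy $T(s)\ge c\ge s$. In both cases $\mathrm{dig}\le1+\psi/c$ and $\mathrm{len}=O(\log(1/c)+\psi^{-1/2})$, which gives the bound.

For tightness, take $n=\lceil1/\pi\rceil$ elements of mass $(1-c)/n$. Split the mass $c$ equally among $2n$ more elements, one of which is $x$. In any ladder, let $s$ be the last rung below $(1-c)/n$. Then $T(s)=c$, so $s\le c$ and $\Psi(s)=c+ns\le(n+1)c$.

We have $\mathrm{len}^2\ge1/\Psi(s)$ and $\mathrm{dig}\ge\Psi(s)/(2c)$. For $s=\mu(x)$, the latter follows from $\mathrm{dig}\ge1$. Thus $Q=\Omega(1/(\varepsilon\sqrt c)+\pi/(c\varepsilon^2))$. The remaining term follows from $J\ge\log(1/c)$. ∎

**Corollary 7.2** (Geometric and power-law tails). *Let $\mu$ be supported on $\{1,\dots,n\}$, and let $x=i\ge2$. If $\mu(j)\propto2^{-j}$, then $Q=\Theta(i^2/\varepsilon^2)$. If $\mu(j)\propto j^{-a}$ for a fixed $a>1$ and $n\ge2i$, then $Q=\Theta(\log^2i/\varepsilon^2)$.*

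*Proof.* In the first case $\Psi(\mu(i))=\Theta(i2^{-i})$, so $J=\Theta(i)$. The ladder $\mu(i),\dots,\mu(1),1$ has $\mathrm{len}=O(i)$ and $\mathrm{dig}\le\phi(\mu(i))=O(i)$.

In the second case, $T(\mu(j))$ and $\Psi(\mu(j))$ are $\Theta(j^{1-a})$ for $j\le i$, so $J=\Theta(\log i)$. Take the rungs $\mu(\lceil i/2^r\rceil)$ for $0\le r\le\lceil\log i\rceil$, followed by $1$. Each adds $O(1)$ to both costs. The lower bounds follow from Observation 3.3(a). ∎

## 8 Lower bound

**Theorem 8.1.** *There is an absolute constant $c_0>0$ with the following property. Let $\varepsilon\le10^{-4}$, let $\mu$ have support size at most $N/2$, and let $0<\mu(x)\le1/2$. If an algorithm $\varepsilon$-estimates every pair in $\mathcal N(\mu,x)$ with $q$ samples, then $q\ge c_0Q/\log^2Q$.*

We may assume that the algorithm always makes exactly $q$ queries $S_1,\dots,S_q$. In this section, $L=\lceil\log Q\rceil$ and $\lambda=\sqrt Q/\varepsilon$. Observation 3.3(a) gives $\lambda\ge2J$.

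We call the support elements of $\mu$ *items*, and assign them labels by a uniformly random injection $U$. For a set of labels $S$, the expressions $\mu(S)$ and $\mu|_S$ refer to the items placed in $S$, with their original masses.

Let $\nu$ be a function on items with $\mu/4\le\nu\le\mu$. A *run with rates $\nu$* executes the algorithm on the element $U(x)$, where label $U(y)$ has probability proportional to $\nu(y)$.

### 8.1 Uninformative runs

Fix sets of items $V_1\subseteq\dots\subseteq V_k$ with $x\in V_1$ and $\mu(V_k)\le1/2$, and positive weights $w_j$ that sum to $1$. Let $\delta=400\varepsilon$.

A run is *uninformative* if there is a set $G$ of indices, of total weight at least $1/2$, such that $g=\sum_{j\in G}w_j\mathbf 1_{V_j}$ satisfies
$$\mathcal E:=\sum_{i:\,\mu(S_i)>0}\mathrm{Var}_{\mu|_{S_i}}[g]\le\delta^{-2}.$$

**Lemma 8.2.** *Suppose that for all rates $\nu$, the run is uninformative with probability at least $0.8$. Then the algorithm fails to $\varepsilon$-estimate some pair in $\mathcal N(\mu,x)$.*

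*Proof.* Draw independent centered Gaussians $\xi_j$ of variance $\delta^2w_j$. Let $f_\xi=\sum_j\xi_j\mathbf 1_{V_j}$, and run the algorithm on a random labeling of $\mu_\xi\propto\mu e^{f_\xi}$. Call $\xi$ *small* if $\|f_\xi\|_\infty\le1/6$. The $V_j$ are nested, so Kolmogorov's inequality shows that $\xi$ is small with probability at least $1-36\delta^2\ge0.9$.

Whenever $\|f_\xi\|_\infty\le1/3$, the distribution $\mu_\xi$ and its conditionals are within a factor of $e^{2/3}<2$ of those of $\mu$. In particular, for small $\xi$ the execution is a run with rates $\mu_\xi/2$. For a correct algorithm, the event "$\xi$ is small and the output is correct" would have probability at least $0.6$. We bound it by $0.3$.

Condition on the labels, coins and answers of an uninformative run, and fix $G$ as a function of them. The posterior density of $\xi$ is proportional to $e^{-F(\xi)}$, where
$$F(\xi)=\sum_j\frac{\xi_j^2}{2\delta^2w_j}+\sum_{i:\,\mu(S_i)>0}\Big(\ln\sum_{y\in S_i}\mu(y)e^{f_\xi(y)}-f_\xi(y_i)\Big)$$
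and $y_i$ is the item returned by query $i$.

Let $d_j=w_j\mathbf 1[j\in G]$, so that $f_{\xi+ud}=f_\xi+ug$. Wherever $\|f_{\xi+ud}\|_\infty\le1/3$,
$$\frac{\partial^2}{\partial u^2}F(\xi+ud)\le\delta^{-2}+2\mathcal E\le3\delta^{-2},$$
$$\frac{\partial}{\partial u}\ln\mu_{\xi+ud}(x)=\sum_{j\in G}w_j\big(1-\mu_{\xi+ud}(V_j)\big)\ge\frac18.$$

Let $\mathcal S$ be the set of small $\xi$ for which the output is correct. On $\mathcal S$, the value $\ln\mu_\xi(x)$ varies by at most $3\varepsilon$. Since the small $\xi$ form a convex set, the translates $\mathcal S+25\varepsilon rd$, for $r\in\mathbb Z$, are disjoint.

For $\xi\in\mathcal S$ and $0\le u\le225\varepsilon$, the second-derivative bound and the AM–GM inequality give
$$e^{-F(\xi+ud)}+e^{-F(\xi-ud)}\ge2e^{-F(\xi)}e^{-3u^2/(2\delta^2)}\ge e^{-F(\xi)}.$$
Apply this with $u=25\varepsilon r$ for $r=1,\dots,9$. It follows that $\mathcal S$ has posterior probability at most $0.1$. Informative runs with small $\xi$ add at most $0.2$. ∎

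Taking $k=1$ and $V_1=\{x\}$ gives $\mathcal E\le q/4$, so $q=\Omega(1/\varepsilon^2)$. We may therefore assume from now on that $q\ge1$ and $Q\ge1600/\varepsilon^2$.

### 8.2 Choosing the cuts

**Lemma 8.3.** *There are* cuts *$(t_j,t_j')$ for $1\le j\le k$, with $\mu(x)\le t_j\le t_j'\le1$, and positive weights $w_j$ that sum to $1$, such that:*

- **(C1)** *$\Psi(t_{j+1})\ge2\Psi(t_j)$ and $\Psi(t_k)\le1/2$.*
- **(C2)** *$w_j^2\le\dfrac{72^2}{\varepsilon^2Q}\cdot\dfrac{t_j'}{t_j}$.*

*Moreover, one of two cases holds. In the* deep case*, $t_j'=t_j$ for all $j$. In the* gap case*, the cuts are divided into groups indexed by distinct integers $\ell$, with numbers $m_\ell,\sigma_\ell>0$. Writing $M=\sum_\ell m_\ell$ and $\beta_\ell=\min\{1,m_\ell/(1600L2^\ell)\}$, we have:*

- **(C3)** *$M\ge Q/72$, and group $\ell$ has total weight $m_\ell/M$.*
- **(C4)** *$2^\ell\le\phi(\sigma_\ell)<2^{\ell+1}$, and any two values $\Psi(\sigma_\ell)$ differ by a factor of at least $2$.*
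- **(C5)** *Every $j$ in group $\ell$ has $t_j'\le\sigma_\ell$ and $\beta_\ell T(t_j)\le t_j$. At most $1/(100\beta_\ell)$ items have mass in $(t_j,t_j')$.*

*Proof.* For $m\ge\lambda$, let $E_m$ consist of $\mu(x)$ and the $m$-cheap scales in $[\mu(x),1]$. It contains $1$. It is a finite union of closed intervals, because $T$ is a non-decreasing, right-continuous step function.

The components of $[\mu(x),1]\setminus E_m$ are the *$m$-gaps*, and the $\lambda$-gaps are called *chasms*. Every $m$-gap lies in a chasm. The *ratio* of a gap $(t,t')$ is $r=\Psi(t')/\Psi(t)\le t'/t$. The gap is *long* if $r\ge2$.

*The soft rank varies by a factor of at most $4$ on a chasm.* With $\theta=T/\Psi$, we have $d\ln\Psi=(1-\theta)\,d\ln s$ and $d\ln\phi=-\theta\,d\ln s$ almost everywhere. On the part of the chasm where $\phi\ge\lambda$, we have $\theta<1/\lambda$. There $\ln\phi$ changes by at most $(J-1)\ln2/(\lambda-1)\le\ln2$.

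On the remaining part, $T(s)<s$, so no item has its mass there. Thus $\phi(s)$ equals a fixed integer plus $T(s)/s<1$. That integer is positive because $\phi\ge1$. So $\phi$ changes by a factor of at most $2$ on this part too.

*Critical budgets.* Give a long chasm $(t,t')$ the *level* $\ell=\lfloor\log\phi(t')\rfloor$. Then $2^\ell\le\phi<2^{\ell+3}$ on it. For each level that occurs, let $\mathrm{len}_\ell(m)$ be the sum of $\sqrt r$ over the long $m$-gaps inside its chasms.

Let $m_\ell$ be the largest $m\in\{\lambda,2\lambda,4\lambda,\dots\}$ with $\lambda\,\mathrm{len}_\ell(m)\ge m$. It exists because $m=\lambda$ qualifies and $\mathrm{len}_\ell$ is bounded.

*A ladder.* Let $E$ be $E_\lambda$ together with, for each $\ell$, the $2m_\ell$-cheap scales in chasms of level $\ell$. Cover $[\mu(x),1]$ by at most $J$ closed intervals, on each of which $\Psi$ varies by a factor of at most $2$. Take as rungs the smallest and largest points of $E$ in each interval that meets $E$.

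Two consecutive rungs either share an interval or bound a component of the complement of $E$. Hence
$$\mathrm{len}\le3J+\sum_\ell\mathrm{len}_\ell(2m_\ell)\le3J+2M/\lambda.$$
The rungs in $E_\lambda$ add at most $2J\lambda$ to the digging cost. If $s_*$ is the smallest rung in a chasm of level $\ell$, then every rung $s$ in such a chasm satisfies
$$\frac{\min\{s,\mu(y)\}}{T(s)}\le\frac{2m_\ell}{2^\ell}\min\{1,\mu(y)/s_*\}.$$
The right side sums over $y$ to at most $16m_\ell$. Therefore $\mathrm{dig}+\lambda\,\mathrm{len}\le5\lambda J+18M$.

Every ladder has $\mathrm{dig}+\lambda\,\mathrm{len}\ge Q/2$, since otherwise $\mathrm{dig}+\mathrm{len}^2/\varepsilon^2<Q$. So either $J\ge\varepsilon\sqrt Q/20$ or $M\ge Q/72$.

*The deep case.* Suppose that $J\ge\varepsilon\sqrt Q/20\ge2$. Take $k=\lfloor J-1\rfloor\ge J/3$ and $w_j=1/k$. Choose $t_j=t_j'$ with $\Psi(t_j)=2^{j-1}\Psi(\mu(x))$. Then (C1) and (C2) hold.

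*The gap case.* Suppose that $M\ge Q/72$. Group $\ell$ has one cut for each long $m_\ell$-gap $(t,t')$ in a chasm of level $\ell$. If this gap has ratio $r$, set
$$t_j=t,\qquad t_j'=\min\{t',Qt\},\qquad w_j=\frac{m_\ell}M\cdot\frac{\sqrt r}{\mathrm{len}_\ell(m_\ell)}.$$
Sort the cuts by $t_j$. Let $\sigma_\ell$ be the upper endpoint of the highest chasm of level $\ell$.

Property (C3) is immediate. Properties (C1) and (C4) hold because the chosen gaps are long and disjoint, as are their chasms. Property (C2) follows from $w_j\le\lambda\sqrt r/M$ if $t_j'=t'$, and from $w_j\le1$ otherwise.

For (C5), every $s\in(t,t')$ has $T(s)<s\max\{1,2^{\ell+3}/m_\ell\}$. So $\beta_\ell T(t)\le\beta_\ell T(s)\le s$, and we let $s\downarrow t$.

If $s\in(t,t')$ is the mass of an item, then $T(s)\ge s$, which forces $T(s)<2^{\ell+3}s/m_\ell$. Apply this to the heaviest item with mass in $(u,2u]\cap(t,t')$. It shows that there are at most $2^{\ell+4}/m_\ell$ such items. At most $L$ ranges of this form cover $(t_j,t_j')$, which gives (C5). ∎

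### 8.3 The exposure model

We implement a run with rates $\nu$ in continuous time. Each item $y$ has an independent Poisson clock of rate $\nu(y)$, which advances only while the label $U(y)$ is *exposed*.

To answer a query $S$, we expose its labels until $L$ rings have occurred, and report only the label of the first ring. By memorylessness, this is a correct conditional sample. If $S$ holds no item, it is exposed for infinite time and receives the oracle's default answer.

Let $X_z\in[0,\infty]$ be the total exposure of label $z$ in the run, and let $Z$ be the set of empty labels. Define
$$a(s)=\frac{1+\sum_{z\in Z}\min\{1,sX_z\}}{1+|Z|},\qquad\mathcal A=\sum_{\text{items }y}a(\mu(y)).$$
Informally, $a(s)$ is the fraction of the domain that was dug down to scale $s$, and $\mathcal A$ is the total digging effort. We have $a\le1$, the function $a$ is non-decreasing, and $a(s)/s$ is non-increasing. The last two facts imply
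$$a(s)\phi(s)\le\mathcal A.\tag{5}$$

Let $D$ consist of $x$ and all items that ring, so $|D|\le qL+1$. An item $y$ is *$s$-touched* if it rings or $X_{U(y)}\ge1/s$.

The run is *regular* if each query $S_i$ lasts for time at least $1/\mu(S_i)$. Since $\nu\le\mu$, the run is irregular with probability at most $q\Pr[\mathrm{Poisson}(1)\ge L]\le q/L!$.

**Lemma 8.4.**

(a) *$\mathrm E[\mathcal A]\le8qL$.*

(b) *For an item $y\ne x$, a scale $s\ge\mu(y)$ and $\beta>0$,*
$$\Pr[a(s)\le\beta\text{ and }y\text{ is }s\text{-touched}]\le\beta.$$

(c) *Let $y\ne x$ be an item, and let $\mathcal H$ be an event determined by $S_i$ and the labels of the other items. Then*
$$\mathrm E\left[\frac{\mathbf 1[\mathcal H,\ \text{regular},\ y\notin D,\ U(y)\in S_i]}{a(\mu(S_i))}\right]\le2\Pr[\mathcal H],$$
*where the fraction is zero when its numerator is.*

*Proof.* Fix $y\ne x$, and condition on all randomness except the label and clock of $y$. This determines the *ghost run*, in which $y$ is deleted. It also determines $Z^*=Z\cup\{U(y)\}$, within which $U(y)$ is uniform. The real run equals the ghost run until $y$ first rings.

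For a moment $\tau$ of the ghost run, let $X_z^*(\tau)$ be the exposures so far. Let $a^*(s;\tau)$ be the average of $\min\{1,sX_z^*(\tau)\}$ over $z\in Z^*$. It is continuous and non-decreasing in $\tau$, and we write $a^*(s)$ for its final value. As long as the two runs agree, $a^*(s;\tau)\le a(s)$.

The conditional probability $\gamma$ that $y$ rings is the average of $1-e^{-\nu(y)X_z^*}$ at the end of the ghost run. So
$$a^*(\mu(y))/5\le\gamma\le a^*(\mu(y)).$$

(a) We have $a(\mu(y))\le\mathbf 1[y\text{ rings}]+a^*(\mu(y))+1/|Z^*|$. Its expectation is at most $6\Pr[y\text{ rings}]+1/|Z^*|$. At most $qL$ items ring, and there are at most $|Z|$ items. Adding $1$ for $x$ gives $\mathrm E[\mathcal A]\le6qL+2$.

(b) Let $\tau$ be the last moment with $a^*(s;\tau)\le\beta$. The runs agree up to the moment at which $y$ becomes touched. If $a(s)\le\beta$, that moment is therefore no later than $\tau$. Given $U(y)=z$, the probability of being touched by $\tau$ is at most $\min\{1,sX_z^*(\tau)\}$. The average of these bounds is at most $\beta$.

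(c) Let $\zeta$ be the fraction of $Z^*$ that lies in the $i$th ghost query. On the event in the numerator, the runs agree entirely, so $\mathcal H$ holds in the ghost run. Regularity gives $a(\mu(S_i))\ge\zeta$, and $\mu(S_i)\ge\mu(y)$ gives $a(\mu(S_i))\ge\gamma$.

So the conditional expectation vanishes unless $\zeta>0$ and $\mathcal H$ holds in the ghost run. In that case it is at most
$$\frac{\min\{\zeta,1-\gamma\}}{\max\{\zeta,\gamma\}}\le2(1-\gamma),$$
while $\mathcal H$ holds in the real run with conditional probability at least $1-\gamma$. ∎

In the gap case, call a cut $j$ of group $\ell$ *intact* if:

1. $a(t_j')\le\beta_\ell$;
2. no item with mass in $(t_j,t_j')$ is $t_j'$-touched;
3. the items of $D$ with mass at most $t_j$ have total mass at most $101t_j$.

**Lemma 8.5.** *In the gap case, the cuts that violate condition 1 have total weight $O(L\mathcal A/Q)$. The cuts that satisfy it but are not intact have expected total weight at most $0.02$.*

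*Proof.* We first show that
$$\sum_\ell a(\sigma_\ell)\phi(\sigma_\ell)\le6\mathcal A.\tag{6}$$
Both sides are linear in $a$, which is an average of functions $\min\{1,s/u\}$ and their limits as $u\to0$ or $u\to\infty$. For one such function, $\mathcal A=\phi(u)$. By (C4), the terms with $\sigma_\ell\ge u$ sum to at most $4\phi(u)$. The other terms equal $\Psi(\sigma_\ell)/u$, and by (C4) they sum to at most $2\phi(u)$. This proves (6).

If a cut of group $\ell$ violates condition 1, then $\beta_\ell<a(\sigma_\ell)\le1$. Hence $a(\sigma_\ell)\phi(\sigma_\ell)>m_\ell/(1600L)$. The first claim now follows from (6) and (C3).

For the second claim, use Lemma 8.4(b) with $s=t_j'$, together with (C5). By a union bound, condition 1 holds while condition 2 fails with probability at most $0.01$.

Next, consider the total mass of the ringing items other than $x$ that have mass at most $t_j$. Multiplied by the indicator of condition 1, it has expectation at most $\beta_\ell T(t_j)\le t_j$. Since $\mu(x)\le t_j$, Markov's inequality shows that condition 1 holds while condition 3 fails with probability at most $0.01$. ∎

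### 8.4 Proof of Theorem 8.1

Suppose that $q\le cQ/L^2$ for a sufficiently small absolute constant $c$. Take the cuts of Lemma 8.3, and let $V_j$ be the set of items of mass at most $t_j$. Then $x\in V_1$ and $\mu(V_k)\le\Psi(t_k)\le1/2$. Fix any rates $\nu$. We verify the hypothesis of Lemma 8.2.

Let $G$ be the set of all cuts in the deep case, and the set of intact cuts in the gap case. Let $\mathcal G$ be the event that the run is regular and $\mathcal A\le800qL$. Then $\Pr[\mathcal G]\ge0.98$.

On $\mathcal G$, the first weight in Lemma 8.5 is $O(qL^2/Q)\le1/4$. The second exceeds $1/4$ with probability at most $0.08$. So with probability at least $0.9$, the event $\mathcal G$ holds and $G$ has weight at least $1/2$. It remains to bound $\mathcal E$.

**Near and far cuts.** For a query with $\mu(S_i)>0$, let
$$H_{ij}=\mu(S_i\setminus V_j),\qquad f_{ij}=\mu(S_i\cap V_j)/\mu(S_i).$$
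If $H_{ij}=0$, then $\mathbf 1_{V_j}$ is constant on the items of $S_i$. Otherwise, call $j$ *near* $i$ if $\Psi(H_{ij})\le Q^2\Psi(t_j)$, and *far* from $i$ if not.

Let $j_0$ be the first cut near $i$. Every near $j$ has $t_j<H_{ij}\le H_{ij_0}$, so $\Psi(t_j)\le Q^2\Psi(t_{j_0})$. By (C1), at most $3L$ cuts are near $i$.

The standard deviation of $\mathbf 1_{V_j}$ under $\mu|_{S_i}$ is at most $\sqrt{f_{ij}}$. The triangle and Cauchy–Schwarz inequalities give
$$\mathcal E\le6L\sum_i\sum_{j\in G\text{ near }i}w_j^2f_{ij}\;+\;2\sum_i\sum_{j\text{ far from }i}w_jf_{ij}.\tag{7}$$

Define
$$Y_{ij}=\mathbf 1[\text{regular}]\cdot\frac{\mu((S_i\cap V_j)\setminus D)}{T(t_j)\,a(\mu(S_i))},$$
with $Y_{ij}=0$ if $\mu(S_i)=0$. Nearness is determined by $S_i$ and the labels of the items outside $V_j$. Summing Lemma 8.4(c) over $y\in V_j\setminus\{x\}$ with weights $\mu(y)/T(t_j)$ therefore gives
$$\mathrm E[Y_{ij}]\le2,\qquad\mathrm E\big[Y_{ij}\mathbf 1[j\text{ near }i]\big]\le2\Pr[j\text{ near }i].\tag{8}$$
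In a regular run, writing $s=\mu(S_i)$,
$$f_{ij}\le\frac{\mu(D\cap V_j)}s+\frac{a(s)}s\,T(t_j)Y_{ij}.\tag{9}$$

**The far terms.** Here $t_j/s\le\Psi(t_j)/\Psi(s)\le Q^{-2}$. By (5) and (9),
$$f_{ij}\le Q^{-2}(qL+1+\mathcal AY_{ij}).$$
By (8), the second sum in (7), restricted to $\mathcal G$, has expectation $O(q^2L/Q^2)=O(qL/Q)$.

**The near terms.** We claim that in a regular run, every near $j\in G$ satisfies
$$f_{ij}\le\frac{t_j}{t_j'}(101+Y_{ij}).$$
In the deep case, this follows from $f_{ij}\le1$.

In the gap case we must have $s\ge t_j'$. Otherwise $S_i$ would hold an item with mass in $(t_j,t_j')$, and regularity would make that item $t_j'$-touched. Therefore $a(s)/s\le a(t_j')/t_j'\le\beta_\ell/t_j'$. The claim follows from (9), condition 3 and (C5).

By (C2), each near term satisfies $w_j^2f_{ij}=O((1+Y_{ij})/(\varepsilon^2Q))$. There are at most $3qL$ near pairs in any run. Combining this with (7), (8) and the bound on the far terms,
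$$\mathrm E[\mathcal E\,\mathbf 1_{\mathcal G}]=O\left(\frac{qL^2}{\varepsilon^2Q}\right).$$

For $c$ small enough, this is at most $0.1\,\delta^{-2}$. By Markov's inequality, the run is uninformative with probability at least $0.8$. Lemma 8.2 now contradicts the correctness of the algorithm. ∎
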